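# THE COARSEST COST UNIT FOR CONSTRAINED SHORTEST PATHS IN ACYCLIC NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic programming finds cost constrained shortest paths by raising a cost bound one unit at a time, so real branch costs must first be replaced by multiples of a unit. With truncation, O(n/ε) iterations serve all n destinations of one source with a cost error of at most ε times the largest stepping cost (Pareto-optimal cost). This work determines how much can be saved in acyclic networks if the nodes, branches and lengths are kept and the new costs are chosen freely.

Let every node have at most m stepping costs, where 4 ≤ m ≤ n, and let ε be small and fixed. The worst-case number of iterations is shown to be √n + m, up to a factor O(log⁴ n). For bounded m it is Θ(√n). The lower bound rests on a rigidity inequality from elasticity theory, and the upper bound on an algorithm that merges paths which cross repeatedly.

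For a prescribed unit, the worst-case absolute error of truncation is shown to be optimal up to a constant factor even with at most eleven stepping costs per node. This last example uses exponentially large weights.

# CHAPTER I

# INTRODUCTION AND PRELIMINARY CONCEPTS

## 1.1 Introduction

The thesis [T] offers two methods for the constrained shortest path problem. The effort of its combinatorial algorithm is governed by the number of stepping costs. The effort of its extended algorithm [T, Section 2.7] is governed by a unit α. That algorithm truncates every branch cost to a multiple of α, runs an iterative scheme on the resulting network, and halves α until the error is acceptable.

Truncation is only one way to remodel a network. One could round some costs up and others down, move the cost of many branches onto a few, or make troublesome branches prohibitively expensive. If each node has few stepping costs, there are few numbers to preserve, and one might hope for a number of iterations independent of the size of the network. We show that this hope fails already for four stepping costs per node, and we determine how much can be saved.

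## 1.2 Fundamental Definitions

A network G is directed and acyclic. It has n nodes, all reachable from node 1. Each branch has a nonnegative length and a nonnegative cost, written as the pair (length, cost). The length and cost of a path P are |P| and C(P). Its part between nodes t and t′ is P[t,t′].

Parallel branches are used for convenience only. A branch (u,v) can be subdivided by a new node, with weight (0,0) on the first half. The new node has the same stepping costs as u, and our lower bounds are unaffected except for a constant factor in n.

DEFINITION 1.1. For a node s and a real ℓ, let

Γ_s(ℓ) = min {C(P) : P is a 1→s path with |P| ≤ ℓ}.  (1-2-1)

The finite values of Γ_s are the *stepping costs* of s. A *stepping-cost path* is one whose pair (length, cost) is nondominated among the paths with the same ends. Throughout, m bounds the number of stepping costs of each node, and τ > 0 is the largest stepping cost in G.

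DEFINITION 1.2. An *α-model* of G has the nodes, branches and lengths of G, and its branch costs are arbitrary nonnegative integer multiples of α. Primes denote quantities of the model. Its *error* is

Δ = max |Γ′_s(ℓ) − Γ_s(ℓ)|,  (1-2-2)

taken over all s and ℓ for which these values are finite.

For the truncated network, Δ is at most the largest "degree of approximation" [T, Definition 2.2] over the destinations, which is at most (n−1)α.

## 1.3 The Problem Statement

The iterative scheme raises the cost bound from 0 to τ in steps of α. For 0 < ε ≤ 1 we therefore define

I(G,ε) = inf {τ/α : G has an α-model of error at most ετ}.  (1-3-1)

Truncation gives I(G,ε) ≤ n/ε. The problem is to find the worst case of I(G,ε) in terms of n and m.

## 1.4 A Historical Review

The dynamic programming approach goes back to Joksch [1]. The approximation schemes of Hassin [2] and of Lorenz and Raz [3], and the all-destinations scheme of Goel et al. [4], use of the order of n/ε levels in the worst case. The closest attempt to coarsen the unit is that of Chen, Song and Sahni [5]. One of their techniques rounds the branches at random so that errors along a path tend to cancel. Our lower bounds apply to every outcome of such a rounding. Faster approximation algorithms are now known, for example [6]. Our bounds concern remodeling and do not restrict the running time of arbitrary algorithms.

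For networks with a single weight, Haverkort, Kübel and Langetepe [7] studied roundings that preserve shortest paths. Bodwin et al. [8] showed that the hereditary discrepancy of unique shortest paths between all node pairs of an undirected graph is n^{1/4} in the worst case, up to logarithmic factors. Wang and Wein [9] and Lin [10] showed that exponentially large integers may be needed to preserve which paths are shortest. Lin obtains this from three sources by forcing repeated doublings, and a related doubling appears in our Section 2.5. We know of no earlier bound on (1-3-1) in terms of the number of stepping costs.

Four tools are borrowed:

- the weak form of Korn's inequality, familiar from the theory of bounded deformation [11];
- the rounding of accumulated weights along a tree [7];
- the greedy path cover of Kogan and Parter [12], in the form used in [8];
- hitting sets for long paths [13].

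The ranks in Section 3.4 are the usual device of union by rank.

## 1.5 Contribution of the Research

The following results are proved for acyclic networks.

1) For every sufficiently small fixed ε and 4 ≤ m ≤ n, the worst case of I(G,ε) is Ω(√n + m) and O((√n + m) log⁴ n). For bounded m ≥ 4 it is Θ(√n). These are Theorems 2.1 and 3.1. For m = 1, by contrast, I(G,ε) ≤ 1/ε.

2) With four stepping costs per node, Ω(ε⁻¹√(n/log(1/ε))) iterations can be necessary, for small ε and n at least a constant times log(1/ε) (Corollary 2.1). Thus the inverse proportionality to the error bound in [T] cannot be substantially improved.

3) For any prescribed α there are networks, with exponentially large weights and at most eleven stepping costs per node, all of whose α-models have error Ω(nα) (Theorem 2.3).

# CHAPTER II

# THE LOWER BOUNDS

## 2.1 Introduction

**Theorem 2.1** There are absolute constants c, ε₀ > 0 such that, for n ≥ 14 and 4 ≤ m ≤ n, some acyclic network with at most n nodes and at most m stepping costs per node satisfies

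I(G,ε₀) ≥ c(√n + m).  (2-1-1)

The term m comes from a simple chain. The term √n comes from a grid, and its proof occupies Sections 2.3 and 2.4.

## 2.2 The Chain Network

The *chain* with item weights w₁, …, w_r and rate β has nodes v₀ = 1, v₁, …, v_r. From v_{i−1} to v_i there is a *long* branch (w_i, 0) and a *costly* branch (0, βw_i).

**Lemma 2.1** The chain with β = 1 and all w_i = 1 has at most r+1 stepping costs per node, and I(G,1/4) ≥ 2r/5.

*Proof.* The stepping costs of v_i are 0, 1, …, i, so τ = r. Consider an α-model with Δ ≤ r/4, and work at v_r. The costly branches have total model cost Γ′(0) ≤ 5r/4. Hence at most 5r/(4α) of them have positive model cost.

Take the long branch exactly where it is strictly cheaper in the model. The resulting path has length ℓ ≤ 5r/(4α) and model cost Γ′(r) ≤ Δ. Consequently r − ℓ = Γ(ℓ) ≤ 2Δ ≤ r/2. It follows that α ≤ 5/2. ∎

## 2.3 The Grid Network

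Let N ≥ 2 and η = 1/(8N). The network G_N has the grid nodes (x,y), for integers 0 ≤ x,y ≤ N, with the following branches wherever both ends exist:

- horizontal, from (x,y) to (x+1,y), of weight (1,0);
- vertical, from (x,y) to (x,y+1), of weight (1,0);
- diagonal, from (x,y) to (x+1,y+1), of weight (1,1).

Node 1 is joined to four further nodes z₁, …, z₄ by branches of weight (0,0). Each z_i is joined to every grid node v with x = 0 or y = 0 by a branch of weight (λ_i(v), κ_i(v)), given in Table 2.1. There are (N+1)² + 5 nodes.

Table 2.1. The four pairs at a grid node (x,y).

| i | λ_i | κ_i | direction i |
|---|---|---|---|
| 1 | x + η(y−x) | 4N + y | diagonal |
| 2 | x + 1/2 − ηy | 3N | horizontal |
| 3 | 4N + y + η(x−y) | N + x | diagonal |
| 4 | 4N + y + 1/2 − ηx | 0 | vertical |

At each grid node λ₁ < λ₂ < λ₃ < λ₄, and κ_i ≥ κ_{i+1} + N. A path through z_i is called *i-straight* if all its grid branches have direction i.

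**Lemma 2.2** The nondominated pairs at a grid node v are exactly the four pairs (λ_i(v), κ_i(v)). A 1→v path has length λ_i(v) if and only if it is i-straight. In particular, m = 4 and τ = 5N.

*Proof.* The function λ_i increases by 1 along a branch of direction i, and by at most 1−η along any other grid branch. So a path through z_i has length at least λ_i(v), with equality exactly when it is i-straight. An i-straight path to v exists, and its cost is κ_i(v). Paths through z₂ and z₄ cost at least κ₂ and κ₄ respectively, so they give no other nondominated pair.

A path through z₁ with no vertical branch has cost κ₁(v) and length at most x + 1/8. One with a vertical branch has cost at least 4N and length at least λ₁(v) + 1 − η ≥ x + 3/4. Since x + 3/8 ≤ λ₂(v) ≤ x + 1/2, the latter path is dominated by the second pair, and neither kind has length λ₂(v).

With x and y exchanged, the same argument applies to z₃ and the fourth pair. Finally, every path through z₁ or z₂ has length at most 3N + 1/2, which is less than λ₃(v). ∎

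## 2.4 The Rigidity Theorem

**Theorem 2.2** There is an absolute constant 0 < c₀ ≤ 1/2 such that every α-model of G_N has

Δ ≥ c₀ρN,  (2-4-1)

where ρ is the distance from 1 to the nearest integer multiple of α.

We extract two functions from the model. The first varies little along rows, the second varies little along columns, and their difference varies little along diagonals. We then show that this is incompatible with a coarse unit.

For a grid node v = (x,y), put

f₁(v) = Γ′_v(x + 1/4),  φ(v) = f₁(v) − 4N − y,

f₂(v) = Γ′_v(4N + y + 1/4),  ψ(v) = f₂(v) − N − x.  (2-4-2)

By Lemma 2.2, |φ| ≤ Δ and |ψ| ≤ Δ. The *variation* of a function along a line of the grid is the sum of the absolute values of its increments on that line.

**Lemma 2.3** Suppose Δ < N/2. The variation of φ along each row y ≥ 1, and of ψ along each column x ≥ 1, is at most 6Δ. The variation of φ − ψ along each diagonal is at most 8Δ.

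*Proof.* Let v lie on a diagonal, on a row y ≥ 1, or on a column x ≥ 1, and let i be 1, 2 or 4 respectively. There is exactly one i-straight path P to v. By Lemma 2.2, any shorter path Q has

C′(Q) ≥ Γ_v(|Q|) − Δ ≥ κ_i(v) + N − Δ > κ_i(v) + Δ.

Hence Γ′_v(λ_i(v)) is attained by P, and |C′(P) − κ_i(v)| ≤ Δ.

Apply this at the two ends of the line and subtract. The branches of such a row or column have total model cost at most 2Δ. Those of a diagonal with r branches have total model cost at most r + 2Δ.

Appending a branch e = (u,v) to a path shows that

f₁(v) − f₁(u) ≤ C′(e), for e horizontal or diagonal,

f₂(v) − f₂(u) ≤ C′(e), for e vertical or diagonal.  (2-4-3)

Along a row, φ and f₁ have the same increments. By (2-4-3) the positive increments sum to at most 2Δ. All the increments sum to at least −2Δ, since |φ| ≤ Δ. The variation is therefore at most 6Δ. Columns are treated in the same way.

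Along a diagonal, the increments of f₁ sum to at least r − 2Δ. So the nonnegative slacks in the first inequality of (2-4-3) sum to at most 4Δ. The same holds for the second inequality. Each diagonal increment of φ − ψ is the difference of the two slacks, which gives the bound 8Δ. ∎

We use one theorem from analysis, the weak-type Calderón–Zygmund estimate in its multiplier form [14, Theorem 6.2.7]. Let μ be smooth on ℝ²∖{0} and homogeneous of degree zero, and let T_μ multiply the Fourier transform by μ. Then there is a constant C_μ such that, for u ∈ L¹ ∩ L² and t > 0,

area {|T_μ u| ≥ t} ≤ C_μ‖u‖₁/t.  (2-4-4)

Its consequence below is a weak form of Korn's inequality. Subscripts x and y denote partial derivatives.

**Lemma 2.4** There is an absolute constant C such that, for compactly supported Lipschitz functions Φ, Ψ on ℝ² and t > 0,

area {|Φ_y| ≥ t} ≤ (C/t)(‖Φ_x‖₁ + ‖Ψ_y‖₁ + ‖(∂_x+∂_y)(Φ−Ψ)‖₁).  (2-4-5)

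*Proof.* Put u = Φ_x + Ψ_y and

w = Φ_y − Ψ_x = (∂_x+∂_y)(Φ−Ψ) − Φ_x + Ψ_y.

Both have L¹ norm at most the sum in (2-4-5). As distributions, Φ_xx + Φ_yy = u_x + w_y. Taking Fourier transforms gives Φ_y = T_μ u + T_ω w, where μ = ξ₁ξ₂/|ξ|² and ω = ξ₂²/|ξ|². Apply (2-4-4) to each term at level t/2. ∎

*Proof of Theorem 2.2.* Since ρ ≤ 1, we may assume Δ < N/2 and ρ > 0. The grid branches divide the square S = [1,N]² into triangles of area 1/2. Each has one horizontal, one vertical and one diagonal side. Extend φ and ψ to S so that they are affine on each triangle.

A branch borders at most two triangles, and there are fewer than 2N diagonals with a branch. Lemma 2.3 therefore gives

∫_S |φ_x| ≤ 6ΔN,  ∫_S |ψ_y| ≤ 6ΔN,  ∫_S |(∂_x+∂_y)(φ−ψ)| ≤ 16ΔN.  (2-4-6)

On the other hand, f₁ takes only integer multiples of α. Each vertical increment of φ is such a multiple minus 1. So |φ_y| ≥ ρ almost everywhere on S.

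Choose a Lipschitz function 0 ≤ χ ≤ 1 that vanishes outside S, equals 1 on the concentric square of half the side, and has |∇χ| ≤ 4/(N−1). Put Φ = χφ and Ψ = χψ. Since |φ|, |ψ| ≤ Δ, the terms containing ∇χ have L¹ norm O(ΔN). Together with (2-4-6), this bounds the sum of norms in (2-4-5) by O(ΔN).

Taking t = ρ yields (N−1)²/4 = O(ΔN/ρ), which is (2-4-1). ∎

*Proof of Theorem 2.1.* Let ε₀ = c₀/6. If α ≥ 2, then ρ = 1, and every α-model of G_N has Δ ≥ c₀N > ε₀τ. Hence I(G_N,ε₀) ≥ 5N/2. Take the largest N with (N+1)² + 5 ≤ n.

The chain of Lemma 2.1 with r = min(m−1, ⌊(n−1)/2⌋) has at most n nodes after subdivision, and I(G,ε₀) = Ω(m). One of these two networks satisfies (2-1-1). ∎

**Corollary 2.1** For 0 < ε ≤ ε₀/2 and N ≥ 2, there is an acyclic network with O(N² log(1/ε)) nodes and at most four stepping costs per node for which I(G,ε) = Ω(N/ε).

*Proof.* Join copies of G_N at node 1, with costs multiplied by σ = 1 and by σ = 1 + 2^{−j} for 0 ≤ j ≤ ⌈log₂(1/ε)⌉. Then τ = 10N. By scaling, Theorem 2.2 gives Δ ≥ c₀N·dist(σ, αℤ) for each σ.

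Suppose Δ ≤ 10εN. The copy with σ = 1 forces α < 2. If α > 4ε, one of the indices j has α/4 < 2^{−j} ≤ α/2. Then 1 or 1 + 2^{−j} lies at distance more than α/8 from αℤ, so α ≤ 80ε/c₀. In either case α = O(ε). ∎

## 2.5 Networks With a Prescribed Unit

We now fix the unit and ask for the least absolute error.

**Theorem 2.3** For every α > 0 and integer k ≥ 2, there is an acyclic network with O(k) nodes and at most eleven stepping costs per node, all of whose α-models have Δ ≥ kα/81. Its lengths, and its costs divided by α, are at most 2^{O(k)}.

By scaling we may take α = 1. Begin with the chain of rate β = k + 1/3 whose r = 3k+1 item weights are, in order, a single 1 followed by three copies of each of 1, 2, 4, …, 2^{k−1}.

For i ≥ 1 put W_i = w₁ + … + w_i and q_i = w_{i+1}, with q_r = 2^k. Then W_i is one of 3q_i − 2, 4q_i − 2 and 5q_i − 2.

An integer in [0,W_i] is *marked* at v_i if it equals 0 or W_i, or is congruent to −1 modulo q_i. A *gap* is a maximal interval of unmarked integers in [0,W_i]. There are at most six marked integers and five gaps. For each gap [a,b], add a branch from node 1 to v_i of weight (a, β(W_i − b)).

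**Lemma 2.5** Every 1→v_i path has weight (a, β(W_i − b)) for integers 0 ≤ a ≤ b ≤ W_i. If it uses no added branch, then a = b. Otherwise [a,b] contains no marked integer. Consequently v_i has at most eleven stepping costs.

*Proof.* The statement is clear for paths within the chain and for the added branches themselves. Passing from v_i to v_{i+1} shifts [a,b] by 0 or by q_i. An interval inside [1, W_i − 1] that avoids the residue −1 modulo q_i is thereby taken to an interval inside [1, W_{i+1} − 1] that avoids the same residue. As q_i divides q_{i+1}, it contains no integer marked at v_{i+1}.

A path whose interval lies in a gap is no better, in length or cost, than the branch added for that gap. Thus there is at most one nondominated pair for each marked integer and each gap. ∎

*Proof of Theorem 2.3.* We may assume 2Δ < β. Work at v_r, where W = W_r = 3·2^k − 2. For a set S of items, let P_S be the chain path that takes the costly branch exactly at the items of S. Put E(S) = C′(P_S) − C(P_S).

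The path P_all is the only path of length 0, so E(all) ≤ Δ. By Lemma 2.5, every path other than P_∅ has length at most W−1, and Γ(W−1) ≥ β. Its model cost is therefore at least β − Δ > Δ. Since Γ′(W) ≤ Δ, it follows that 0 ≤ E(∅) ≤ Δ.

Call S *admissible* if its total weight is 2^k − 1. Then P_S and the path of the complementary set S̄ have the marked lengths 2^{k+1} − 1 and 2^k − 1. Lemma 2.5 gives Γ(ℓ) ≥ β(W − ℓ) for marked ℓ, so E(S) and E(S̄) are at least −Δ. Their sum is E(∅) + E(all) ≤ 2Δ. Hence

−Δ ≤ E(S) ≤ 3Δ, for admissible S.  (2-5-1)

We can write E(S) = E(∅) + Σ_{i∈S} e_i, where e_i is an integer minus βw_i. As w_i is a power of two, |e_i| ≥ 1/3. By (2-5-1), sums of the e_i over admissible sets have absolute value at most 3Δ, and any two such sums differ by at most 4Δ.

Let a_j, b_j, c_j be the values e_i of the triple of items of weight 2^j, for 0 ≤ j < k. Any choice of one item from each triple is admissible. Therefore

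|Σ_j a_j| ≤ 3Δ,  Σ_j (max{a_j,b_j,c_j} − min{a_j,b_j,c_j}) ≤ 4Δ.  (2-5-2)

Starting from the items belonging to a₀, …, a_{k−1}, we may exchange the item of a_{j+1} for those of b_j and c_j. These exchanges preserve admissibility and can be made independently for all j ≤ k−2. Hence Σ_{j≤k−2} |a_{j+1} − b_j − c_j| ≤ 4Δ. With (2-5-2) this gives

Σ_{j≤k−2} |a_{j+1} − 2a_j| ≤ 12Δ.  (2-5-3)

Put a_k = a₀. The k numbers a_{j+1} − 2a_j sum to −Σ_{j<k} a_j, so the last of them has absolute value at most 15Δ. Summing the inequalities 2|a_j| ≤ |a_{j+1}| + |a_{j+1} − 2a_j| over j < k now yields

k/3 ≤ Σ_{j<k} |a_j| ≤ 27Δ. ∎

# CHAPTER III

# THE REMODELING ALGORITHM

## 3.1 Introduction

This chapter shows that Theorem 2.1 is nearly the strongest possible statement about acyclic networks.

**Theorem 3.1** For every acyclic network with n nodes and at most m stepping costs per node, and every 0 < ε ≤ 1,

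I(G,ε) ≤ 10 √(nm) ε^{−3/2},  (3-1-1)

I(G,ε) = O((√n log³ n + m log⁴ n) ε^{−3}).  (3-1-2)

The models constructed never underestimate the cost of a path from node 1.

The plan is to find a tree that nearly optimal paths seldom leave, and to round the costs so that no error accumulates on the tree.

## 3.2 Rounding Along a Tree

Choose one entering branch at every node other than 1. Since G is acyclic, these branches form a tree rooted at node 1. Let ν(P) be the number of branches of P outside the tree.

**Lemma 3.1** For every such tree and every α, there is an α-model in which each path P from node 1 satisfies

C(P) ≤ C′(P) ≤ C(P) + α(ν(P) + 1).  (3-2-1)

*Proof.* Let p(v) be the cost of the tree path to v, and write ⟨z⟩ = α⌈z/α⌉. Give a branch (u,v) of cost h the cost

h′ = ⟨p(u) + h − p(v)⟩ + ⟨p(v)⟩ − ⟨p(u)⟩.  (3-2-2)

This is a multiple of α greater than h − α, so it is nonnegative. Along a 1→s path the last two terms telescope to ⟨p(s)⟩. The argument of the first term is zero on tree branches. Thus C′(P) is obtained from C(P) by rounding up at most ν(P) + 1 summands. ∎

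If m = 1, the stepping-cost paths can be taken to form a tree, and the lemma gives I(G,ε) ≤ 1/ε.

DEFINITION 3.1. A *δ-substitute* for a path P is a path Q with the same ends such that |Q| ≤ |P| and C(Q) ≤ C(P) + δ.

**Assertion 3.1** Suppose that, for some tree, every stepping-cost path has an (ετ/2)-substitute Q with ν(Q) ≤ ν₀. Then I(G,ε) ≤ 2(ν₀+1)/ε.

This follows from Lemma 3.1 with α = ετ/(2(ν₀+1)).

## 3.3 The Stable Paths

Number the branches, and give a path P the triple (|P|, C(P), Σ_{e∈P} 2^e). Write P ≺ Q for the lexicographic order of these triples. It orders the paths with given ends totally. Replacing a subpath by a ≺-smaller one makes the whole path ≺-smaller. Because G is acyclic, every such replacement yields a path.

DEFINITION 3.2. A stepping-cost path A is *γ-stable* if, for all nodes t before t′ on A, every t→t′ path Q with Q ≺ A[t,t′] has C(Q) > γ.

**Lemma 3.2** For δ > 0, every path P from node 1 has a (δ/m)-stable δ-substitute.

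*Proof.* Put γ = δ/m. For 0 ≤ i ≤ m, let A_i be the ≺-least path with the ends of P and cost at most C(P) + iγ. Each A_i is a stepping-cost path and a δ-substitute for P.

The costs C(A_i) are nondecreasing, and two of these paths with equal cost coincide. Since there are at most m stepping costs, A_i = A_{i+1} for some i < m.

Suppose Q ≺ A_i[t,t′] and C(Q) ≤ γ. Inserting Q into A_i gives a path that precedes A_{i+1} and costs at most C(P) + (i+1)γ. This contradicts the choice of A_{i+1}. ∎

A *junction* of two paths from node 1 is a node that they enter by different branches.

**Lemma 3.3** Two γ-stable paths have at most 2τ/γ junctions.

*Proof.* Let t′ be a junction and t the preceding common node. The two subpaths from t to t′ differ. The ≺-smaller one costs more than γ, by the stability of the other path. Subpaths belonging to different junctions share no branch, and each of the two paths costs at most τ. ∎

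*Proof of (3-1-1).* Apply Lemma 3.2 with δ = ετ/2 to every stepping-cost path, and put b = 2√(nm/ε).

While one of the substitutes contains more than b nodes not yet covered, select it and cover its nodes. Take its entering branches at the newly covered nodes as tree branches. At most n/b paths are selected. Complete the tree arbitrarily.

A non-tree branch of a substitute enters either an uncovered node or a junction with a selected path. By Lemma 3.3,

ν ≤ b + (n/b)(4m/ε) = 4√(nm/ε).

Assertion 3.1 gives (3-1-1). ∎

## 3.4 The Merging Algorithm

The product nm arose because every selected path could contribute of the order of m junctions. To turn this product into a sum, we merge paths that are bypassed at the same place.

**Theorem 3.2** Let P₁, …, P_K be paths from node 1 and let 0 < δ ≤ τ. Put θ = τ/δ and L = 1 + ⌊log₂ K⌋. There is a tree for which every P_i has a 3Lδ-substitute Q_i with

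ν(Q_i) ≤ 2L(6Kθ + 4Lmθ²).  (3-4-1)

Number the nodes so that every branch leads to a larger number, and put γ = δ/m. The algorithm maintains *routes*. A route is a γ-stable path together with an integer rank, and it is *live* from its creation until it is retired. Different routes may have the same path.

DEFINITION 3.3. A live route A has an *offer* at node x if there are a live route R through x and nodes t < x ≤ t′, both common to A and R, such that

R[t,t′] ≺ A[t,t′] and C(R[t,t′]) ≤ δ.  (3-4-2)

The *approach* of the offer is the 1→x path W = A[1,t]R[t,x]. The *class* of the offer is ⌈C(W)/δ⌉.

Since C(W) ≤ τ + δ, there are at most θ + 3 ≤ 4θ classes.

**The Merging Algorithm**

Step 1. For each P_i, create a route of rank 0 from a γ-stable δ-substitute. Set x = n.

Step 2. If no two distinct live routes of equal rank have offers of equal class at x, go to Step 4.

Step 3. Retire two such routes. Create their *successor*, a route of the next higher rank, from a γ-stable δ-substitute for the shorter of their two approaches. Return to Step 2.

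Step 4. Record the set Λ(x) of live routes. If x = 2, terminate. Otherwise decrease x by 1 and return to Step 2.

The sum of 2^{rank} over the live routes is always K. Each merge reduces their number by one. Hence fewer than 2K routes are created, and all ranks lie between 0 and L−1.

## 3.5 Proof of Validity

The branch of a route R entering node y is called *used* if R ∈ Λ(y). A route created in Step 3 ends at the current node x. This gives the following fact.

**Assertion 3.2** If R is live at some moment while x is the current node, all branches of R entering nodes larger than x are used. If R is never retired, all its branches are used.

We now choose the tree. Suppose y is a junction of two routes of Λ(y), and let t be their preceding common node. The route whose t→y subpath is ≺-smaller is *charged* at y, and the other route is its *partner*.

All uncharged routes of Λ(y) through y enter by the same branch. Make this the tree branch at y. If there is no such route, choose any entering branch. Then every used non-tree branch of a route enters a node at which that route is charged.

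**Lemma 3.4** Every route R is charged at no more than 6Kθ + 4Lmθ² nodes.

*Proof.* For each node y at which R is charged, fix a partner A and the preceding common node t. For a fixed partner, the intervals (t,y] of node numbers are disjoint. We distinguish three kinds of charges.

i) C(R[t,y]) > δ. As C(R) ≤ τ, there are at most θ such charges for each partner.

ii) A or R is retired at a node x with t < x < y. There are at most two such charges for each partner.

These two kinds number at most 2K(θ + 2) ≤ 6Kθ together.

iii) Neither i) nor ii) holds. Then A and R belong to Λ(x) for every x in (t,y]. Moreover, (3-4-2) holds with t′ = y. So for every node x of R in (t,y], the route A still has an offer at x when Step 4 is reached.

Fix a node x of R. The charges of kind iii) whose intervals contain x have distinct partners. By Step 2, no two of these partners agree in both rank and offer class. Hence there are at most 4Lθ such charges.

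In other words, each branch of R lies in at most 4Lθ of the subpaths R[t,y] of kind iii). Their costs therefore sum to at most 4Lθτ. Each costs more than γ, by the stability of its partner. So their number is at most 4Lθτ/γ = 4Lmθ². ∎

*Proof of Theorem 3.2.* We define a path A* for every route A, by downward induction on rank. If A is never retired, let A* = A. Otherwise suppose that A ends at s and is retired at x, through an offer (R,t,t′) with approach W, and let Z be its successor. Put

A* = Z* R[x,t′] A[t′,s].  (3-5-1)

The two approaches in Step 3 have the same class, so their costs differ by at most δ. Thus |Z| ≤ |W| and C(Z) ≤ C(W) + 2δ. By (3-4-2) and induction,

|A*| ≤ |A[1,t]| + |R[t,t′]| + |A[t′,s]| ≤ |A|,

C(A*) − C(A) ≤ C(Z*) − C(Z) + 3δ.  (3-5-2)

Let Q_i = A* for the initial route A of P_i. There are at most L−1 merges above A. Hence Q_i is a substitute for P_i with extra cost at most δ + 3(L−1)δ ≤ 3Lδ.

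By (3-5-1) and Assertion 3.2, Q_i consists of fewer than 2L pieces, each made of used branches of one route. Lemma 3.4 gives (3-4-1). ∎

*Proof of (3-1-2).* If m > n, the bound follows from (3-1-1), so assume m ≤ n. Choose one stepping-cost path for every stepping cost of every node. There are at most n² chosen paths, and it suffices to find substitutes for these.

Let b = ⌈√n⌉. There is a set H of O(√n log n) nodes, containing node 1, such that every chosen path has a node of H followed by at most b branches. Indeed, a path with fewer than b nodes is served by node 1. A random sample of ⌈3(n/b) ln n⌉ nodes misses the last b nodes of any other given path with probability at most n⁻³.

For each u ∈ H and each integer 0 ≤ j ≤ ⌈4/ε⌉, list the shortest chosen 1→u path of cost at most jετ/4, if there is one. The list has K = O(ε⁻¹√n log n) distinct paths. Also K ≤ n², so L = O(log n). Apply Theorem 3.2 to the list with δ = ετ/(12L).

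Let P be a chosen path and u its last node in H. The prefix P[1,u] has an (ετ/4)-substitute in the list. Theorem 3.2 supplies an (ετ/4)-substitute for that path in turn. Appending the rest of P gives an (ετ/2)-substitute for P. Since θ = 12L/ε, it has

ν ≤ b + 2L(6Kθ + 4Lmθ²) = O((√n log³ n + m log⁴ n) ε⁻²).

Assertion 3.1 completes the proof. ∎

## 3.6 A Comparison

Table 3.1 collects the results. Truncation guarantees O(n) iterations in every row.

Table 3.1. Worst-case number of iterations under the best remodeling, for acyclic networks and sufficiently small fixed ε.

| Stepping costs per node | Lower bound | Upper bound |
|---|---|---|
| m = 1 | — | O(1) |
| m ≥ 4, bounded | Ω(√n) | O(√n) |
| 4 ≤ m ≤ n | Ω(√n + m) | O(√n log³ n + m log⁴ n) |
| m = n | Ω(n) | O(n) |

The term √n is the price of serving all destinations with one model. Suppose the error is measured at a single destination. Take its shortest paths for the cost bounds jετ/4, where 0 ≤ j ≤ ⌈4/ε⌉, and apply Lemma 3.2 with δ = ετ/4. Choose tree branches from these O(1/ε) paths wherever possible. By Lemma 3.3 each path has ν = O(m/ε²), so O(m/ε³) iterations suffice. The proof of Lemma 2.1 uses only one destination, so the order m is exact for fixed ε ≤ 1/4 and m ≤ n.

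The models of this chapter are built from the stepping-cost paths. They establish how coarse the unit can be, but they do not give a faster way to find those paths.

Three questions remain open: the upper bound for networks with directed loops, the cases m = 2 and m = 3, and the exact dependence on ε.
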